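# Matrix Chain Ordering for Monotonic Costs Without Symmetry: Near-Linear Approximation and a Cubic Bound for Exact Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

The known fast algorithms for the *matrix-chain multiplication* problem assume that the cost of a product does not change when its three dimensions are permuted. We remove that assumption. Multiplying a $p\times q$ matrix by a $q\times r$ matrix may cost any nonnegative amount $f(p,q,r)$ that is nondecreasing in each argument. The function $f$ is a black box, and each evaluation or arithmetic operation counts as one step. We prove three results for chains of $n$ matrices:

1) A parenthesization within a factor $1+\varepsilon$ of optimal can be found deterministically in $n\cdot\mathrm{poly}(\log n,1/\varepsilon)$ time.

2) An exactly optimal parenthesization requires $\Omega(n^3)$ evaluations of $f$, even with randomization. So the textbook dynamic program is optimal in this model, and the $O(n^2)$ bound of Le and Gusfield depends on symmetry.

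3) The cost of the most expensive product can be minimized exactly in $O(n\log n)$ time.

## 1 Introduction

In the *matrix-chain multiplication* problem we are given the $n+1$ dimensions of a chain of $n$ matrices, and must parenthesize the product at least total cost. Parenthesizations correspond to triangulations of a convex polygon whose nodes are weighted by the dimensions. The product of a $p\times q$ and a $q\times r$ matrix becomes a triangle of cost $f(p,q,r)$. The standard dynamic program takes $\Theta(n^3)$ time and works for every $f$.

For $f=pqr$ much more is known. Hu and Shing [7] solved the problem in $O(n\log n)$ time, with a proof later corrected by Schwartz and Weiss [9]. Yao [12] gave a simpler $O(n^2)$ method, and there are linear-time approximations with small constant error [2, 6]. Le and Gusfield [8] showed that the speedup is not special to multiplication: they extended the $O(n^2)$ bound to every *monotonic* triangle-weight function. They also gave a linear-time approximation for the additive function.

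All of these results treat a triangle as an unordered set of nodes, so $f$ is *symmetric*. But the three dimensions of a matrix product play different roles. A routine that works on tiles of shape $a\times b\times c$ costs $\lceil p/a\rceil\lceil q/b\rceil\lceil r/c\rceil$. A routine that distributes only the rows among $t$ processors costs $\lceil p/t\rceil qr$. A library may choose the best of several routines, or reject products that do not fit in memory. Such costs are monotonic, but in general they are not symmetric.

Without symmetry, the structure behind the fast methods is lost. The basic theorem in [7, 8, 12] joins the lightest node to the second and third lightest. Take dimensions $1,4,3,2$, and let $f=p+q+r$, plus a penalty $Z$ when $q\ge4$ and $r\ge3$. The triangulation prescribed by that theorem costs $14+Z$, while the other one costs $16$. We know of no earlier subcubic algorithm with a bounded approximation ratio for all monotonic costs.

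This paper makes three contributions, each for nonnegative monotonic costs given as a black box:

1) We give a deterministic $(1+\varepsilon)$-approximation that runs in $n\cdot\mathrm{poly}(\log n,1/\varepsilon)$ time (Theorem 4.1). It needs no symmetry, smoothness or convexity, and no bound on the dimensions or costs.

2) We show that an exact solution needs $\Omega(n^3)$ evaluations (Theorem 5.1). When $f$ is given explicitly by tables of size $O(n^2)$, a truly subcubic exact algorithm would yield one for all-pairs shortest paths.

3) We show that a greedy rule minimizes the largest triangle cost in $O(n\log n)$ time (Theorem 1.1).

Our starting point is the bridges and cones of Yao, in the top-down form given in [8]. We replace cones by *double cones*, which have an apex on each side. There can be cubically many of these. The main step is to show that polylogarithmically many apexes per bridge suffice for a fixed accuracy.

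We also use heavy paths [10], step-function approximation of monotone functions [5], and the power-of-two windows of range-minimum search [1]. Restricting the split points of a cubic recurrence to obtain an approximation scheme was done for Dyck edit distance in [4]. We have not optimized the polylogarithmic factor, which is large, and we make no claim about speed in practice.

### 1.1 Basic definitions and tools

The nodes are $0,1,\dots,n$, with $n\ge2$, and node $i$ has weight $w(i)$. Ties are broken by position, so that *lighter* is a strict total order. A function $f$ with values in $[0,\infty]$ is *monotonic* if it is nondecreasing in each argument. For nodes $a<b<c$ we abbreviate $f(w(a),w(b),w(c))$ to $f(a,b,c)$.

Evaluations of $f$, comparisons and arithmetic operations take unit time. We fix $0<\varepsilon\le1$, and $\tilde O$ hides factors polynomial in $\log n$ and $1/\varepsilon$. At the outset we sort the weights and build a table that returns the lightest node of any interval [1].

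A *polygon* is an increasing sequence of at least two nodes. All nodes but the first and last are *interior*. A triangle is always written $(a,b,c)$ with $a<b<c$, and $b$ is its *middle*. In a triangulation, each interior node is the middle of exactly one triangle. The triangles form a binary tree, whose root contains the first and last nodes. A polygon with two nodes has cost zero.

Let $C(i,j)$ be the least cost of a triangulation of the interval $[i,j]$. We want to approximate $C(0,n)$. An interval is *one-sided* if its lightest node is one of its ends.

Reversing the chain and the arguments of $f$ preserves monotonicity. So every definition and statement below has a mirror image, which we use freely.

**Lemma 1.1.** *Let $T$ triangulate a polygon $P$, and let $S\ne P$ be a run of consecutive nodes with lightest node $s$. Merge $S$ into $s$: discard the triangles with two or more nodes in $S$, and in the others replace any node of $S$ by $s$. The result triangulates $(P\setminus S)\cup\{s\}$, and no surviving triangle becomes more expensive.*

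**Proof.** Contracting one side of a triangulated polygon collapses the triangle on that side and leaves a triangulation. Contract the sides within $S$ one at a time. The nodes of a surviving triangle keep their order, and none gets heavier. ∎

Call $[i,j]\subseteq[I,J]$ a *trim* of $[I,J]$ if $i<j$, node $i$ is lightest in $[I,i]$, and node $j$ is lightest in $[j,J]$. By Lemma 1.1, a trim satisfies $C(i,j)\le C(I,J)$. A trim of a trim is a trim, and a trim of a one-sided interval is one-sided.

**Lemma 1.2.** *Let $m$ be an interior node of a polygon whose first node $x$ is the lightest node before $m$. Let $T$ be a triangulation in which every triangle $(a,b,c)$ with $b<m<c$ has $c$ heavier than $m$. Then some triangulation containing the edge $(x,m)$ costs no more than $T$.*

**Proof.** Contract $m$ and all later nodes to $m$. The surviving triangles are those with middle before $m$, and by hypothesis none becomes more expensive. Separately, merge all nodes before $m$ into $x$. Exactly the other triangles survive, and Lemma 1.1 applies. Glue the two results along $(x,m)$. ∎

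The next theorem will also supply a first estimate of the optimum. The *ear* of an interior node is the triangle it forms with its two neighbors. The node is *removable* if at least one neighbor is lighter.

**Theorem 1.1.** *For monotonic $f$, a triangulation that minimizes the largest triangle cost can be found in $O(n\log n)$ time.*

**Proof.** While at least two interior nodes remain, cut off the cheapest ear of a removable node. Then output the last triangle. With a heap this takes $O(n\log n)$ time.

Each removal merges a node into a lighter neighbor, so by Lemma 1.1 the optimal value never increases. It remains to show that, in a polygon with at least two interior nodes, some removable node has an ear no more expensive than the optimal value.

In an optimal triangulation, take a triangle $(i,k,j)$ that is not an ear and spans the fewest nodes. Each of the two pieces below it is a side or an ear, and at least one is an ear. If the middle of such an ear is removable, we are done. Otherwise each such middle is lighter than both its neighbors. Then $k$ is removable, and its left and right neighbors are no heavier than $i$ and $j$ respectively. So its ear costs at most $f(i,k,j)$. ∎

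**Normalizing the costs.** Let $\theta$ be the value found by Theorem 1.1, so that $\theta\le C(0,n)\le n\theta$. If $\theta$ is $0$ or $\infty$, the greedy triangulation also minimizes the sum. Otherwise put
$$f'=\min(f,3n\theta)+\varepsilon\theta/(8n).$$
This function is monotonic, and its optimum is at most $e^{\varepsilon/8}C(0,n)$. An $e^{3\varepsilon/8}$-approximation for $f'$ therefore has $f'$-cost at most $(1+\varepsilon)C(0,n)\le2n\theta$. None of its triangles is affected by the cap, so it is a $(1+\varepsilon)$-approximation for $f$.

In Sections 2–4 we rescale $f'$ and call it $f$. Thus $1\le f\le M$ with $M=O(n^2/\varepsilon)$, and the target ratio is $e^{3\varepsilon/8}$. Set
$$\ell=\lceil\log_2(n+2)\rceil+1,\qquad h=\lceil8/\varepsilon\rceil,\qquad \delta=\frac{\varepsilon}{4(6\ell+h+3)},\qquad \rho=(1+\delta)^{3\ell}.$$
The *levels* are $0,1,(1+\delta),(1+\delta)^2,\dots$, and $\langle t\rangle$ is the least level that is at least $t$. Every number we round is either $0$ or between $1$ and $O(nM)$. Hence $\langle t\rangle\le(1+\delta)t$, and only $\tilde O(1)$ levels are needed.

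## 2 A Branching Algorithm on Double Cones

A *bridge* is a pair $B=(u,v)$, with $u<v$, such that every node strictly between $u$ and $v$ is heavier than both. Its *length* is $v-u$. If the length exceeds one, the *pivot* of $B$ is the lightest node $m$ strictly between its ends. The bridges $(u,m)$ and $(m,v)$ are then its *children*.

A *left apex* of $B$ is a node $x\le u$ that is lightest in $[x,u]$. A *right apex* is a node $y\ge v$ that is lightest in $[v,y]$. Every apex of $B$ is also an apex of its children. The *double cone* $(B,x,y)$ is the polygon $\{x\}\cup[u,v]\cup\{y\}$, and $F(B,x,y)$ denotes its optimal cost.

We will use two inequalities:
$$F(B,x,y')\le F(B,x,y)\quad\text{if } y,y'\ne v \text{ and } y' \text{ is no heavier than } y,\tag{1}$$
$$f(x,v,y)\le F(B,x,y)\quad\text{if } y\ne v.\tag{2}$$
For (1), substitute $y'$ for $y$ in a triangulation. For (2), the triangle with middle $v$ has the form $(a,v,y)$, and $x$ is no heavier than $a$.

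**Theorem 2.1.** *If the double cone $(B,x,y)$ has at least three nodes, then $F(B,x,y)$ is the least of the following quantities that apply:*

- (a) $F((u,m),x,m)+F((m,v),x,y)$, *if $B$ has a pivot $m$;*
- (b) $F((u,m),x,y)+F((m,v),m,y)$, *if $B$ has a pivot $m$;*
- (c) $f(x,u,y)+F(B,u,y)$, *if $x\ne u$;*
- (d) $f(x,v,y)+F(B,x,v)$, *if $y\ne v$.*

**Proof.** The four quantities are the best costs of triangulations containing, respectively, the edge $(x,m)$, the edge $(m,y)$, the triangle $(x,u,y)$, and the triangle $(x,v,y)$. If $B$ has length one, the root triangle is one of the last two.

Otherwise, let $T$ be optimal. If Lemma 1.2 or its mirror image applies to $m$, we obtain (a) or (b). Suppose neither applies. Then $T$ has a triangle $(a,b,c)$ with $b<m$ and $c\in\{v,y\}$, and a triangle $(a',b',c')$ with $b'>m$ and $a'\in\{x,u\}$. So
$$a'\le u\le b<b'\le v\le c.$$
The edges $(a',b')$ and $(b,c)$ do not cross, hence $a'=b$ or $b'=c$. By symmetry assume $a'=b$. Then $b=u\ne x$, and the first triangle is $(x,u,c)$. If $c=y$ we obtain (c). If not, then $c=v\ne y$, and the edge $(x,v)$ forces the triangle $(x,v,y)$, which gives (d). ∎

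Suppose $z$ is the lightest node of $[z,j]$. Put $z_0=z$, and let $z_s$ be the lightest node of $(z_{s-1},j]$, continuing until $z_g=j$. The pairs $E_s=(z_{s-1},z_s)$ are bridges. We call them the *chain* of $[z,j]$.

**Lemma 2.1.** *With this notation, $C(z,j)=\sum_{s=1}^gF(E_s,z,z_s)$.*

**Proof.** Every node of $(z_s,j]$ is heavier than $z_s$. Apply Lemma 1.2 with $m=z_1,\dots,z_{g-1}$ in turn, each time to the piece containing $j$. ∎

### 2.1 Spines, portals and routes

Fix a root bridge of length at most $n+2$, and consider the binary tree of its descendants. Call the longer of two children *major* and the other *minor*, breaking ties arbitrarily. A *spine* starts at the root or at a minor child, called its *top*, and follows major children down to a bridge of length one. A downward path in the tree meets at most $\ell$ spines.

We define an approximation $D$ to $F$ one spine at a time, from the bottom up. Fix a spine. Suppose $D(L,x,y)$ is already defined for every minor child $L$ hanging from it, and for all apexes of $L$. Put
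$$K(L,y)=\langle D(L,m,y)\rangle\quad\text{for a right minor child }L=(m,v),$$
$$K(L,x)=\langle D(L,x,m)\rangle\quad\text{for a left minor child }L=(u,m).$$
We describe the right side of the construction. The left side is its mirror image.

Let $v_0,v_1,\dots,v_R$ be the distinct right ends on the spine, from the top down. Each is heavier than the one before. The step that changes the right end from $v_{s-1}$ to $v_s$ leaves behind the minor child $L_s=(v_s,v_{s-1})$.

A bridge of the spine with right end $v_e$ is in *right phase* $e$. Its right apexes are $v_e,\dots,v_0$ and possibly some nodes beyond $v_0$. We give $v_a$ the *index* $a$, and we give the apexes beyond $v_0$ the index $-1$. For $1\le a\le e$, define
$$W(a,e)=\sum_{s=a+1}^{e}K(L_s,v_a).$$

**Portals.** For $2\le c\le R$, let $\pi(c)$ be the largest power of two dividing $c$. For each level $\lambda$, take the smallest $a$, if there is one, such that
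$$\max(1,c-\pi(c))\le a<c\qquad\text{and}\qquad W(a,c)\le\lambda .$$
These numbers are the *portals* of $c$. A right apex of index $a$ is *allowed* in phase $e$ in any of three cases:

- $a\le0$;
- $a=e$;
- $a$ is a portal of some $c$, and $a\le e<c+\pi(c)$.

A double cone on the spine is allowed if both its apexes are. In particular, every double cone at the top is allowed.

**Routes.** A *route* is a sequence of double cones on the spine, linked by moves. From $(B,x,y)$, where $B=(u,v)$ is in right phase $e$, there are four kinds of right move. In the middle two, $B$ must have major child $(u,m)$ and minor child $L=(m,v)$.

| Move | Leads to | Price |
|---|---|---|
| *cut*, if $y\ne v$ | $(B,x,v)$ | $f(x,v,y)$ |
| *keep* | $((u,m),x,y)$ | $K(L,y)$ |
| *reset* | $((u,m),x,m)$ | $D(L,x,y)$ |
| *weaken*, if $1\le a<e$ and $a$ exceeds the index of $y$ | $(B,x,v_a)$ | $0$ |

The four left moves are the mirror images. Cuts, keeps and resets correspond to the branches of Theorem 2.1. A weakening pretends that the apex is heavier than it is.

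A route is *complete* if it ends at a double cone with two nodes. For an allowed double cone, $D(B,x,y)$ is the least total price of a complete route from it that visits only allowed double cones. Such a route exists, since resets and cuts alone will do.

**Lemma 2.2.** *We have $D\ge F$. If $B=(u,v)$ is the top of a spine and $y\ne v$, then $D(B,x,y)$ depends on $y$ only through $w(y)$, and is nondecreasing in $w(y)$.*

**Proof.** The first claim follows by induction from Theorem 2.1, using (1) for weakenings. For the second, the possible routes are the same for every apex of index $-1$. By induction over spines, each price is a nondecreasing function of $w(y)$. ∎

### 2.2 The key observation

A route may have linearly many moves, so it cannot afford a relative error in its accumulated price at every move. Instead we round once for each stretch during which an apex is kept. The error is charged only to the keeps on that side within that stretch. These keep prices do not depend on the opposite apex, so the two sides can be rounded separately.

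**Lemma 2.3.** *For $1\le a<e\le R$ there is an index $\hat a$, with $1\le\hat a\le a$, such that $v_{\hat a}$ is allowed in all phases from $\hat a$ to $e$, and $W(\hat a,e)\le(1+\delta)W(a,e)$.*

**Proof.** Choose $c\in(a,e]$ with $\pi(c)$ largest. Both $c-\pi(c)$ and $c+\pi(c)$ are multiples of $2\pi(c)$, so $c-\pi(c)\le a$ and $e<c+\pi(c)$.

Let $\hat a$ be the portal of $c$ for the level $\langle W(a,c)\rangle$. Then $\hat a\le a$, the apex $v_{\hat a}$ is allowed in the required phases, and $W(\hat a,c)\le(1+\delta)W(a,c)$. For $s>c$, neither $v_a$ nor $v_{\hat a}$ is the right end of $L_s$. So Lemma 2.2 gives $K(L_s,v_{\hat a})\le K(L_s,v_a)$. ∎

Section 4 will need routes that start in the middle of a spine. For this purpose, define the *right fee* of a double cone in phase $e$ to be $W(a,e)$ if its right apex has index $a\ge1$, and zero otherwise. Its *fee* is the sum of its left and right fees.

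**Theorem 2.2.** *Let $\gamma\ge1$, and suppose $D\le\gamma F$ on every minor child hanging from a spine. For each double cone $(B,x,y)$ on that spine there is an allowed double cone $(B,x',y')$ with*
$$\mathrm{fee}(B,x',y')+D(B,x',y')\le(1+\delta)^2\bigl[\mathrm{fee}(B,x,y)+(1+\delta)\gamma F(B,x,y)\bigr].$$
*Each apex is either unchanged or replaced by one of smaller positive index.*

**Proof.** Define the *charge* of a move to be its price, except that a reset is charged $\gamma F(L,x,y)$. So charges are at least prices. The charge of a route is the fee of its first double cone plus the charges of its moves.

Following the optimal branches of Theorem 2.1 gives a complete route $S_0,S_1,\dots$ from $(B,x,y)$. It has no weakenings, and its charge is at most the bracketed quantity. We will make all its right apexes allowed, retain its left moves, and multiply its charge by at most $1+\delta$. The argument assumes only that the route has no *right* weakenings. Applying its mirror image afterwards therefore proves the theorem.

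Say that $(B^*,x^*,y')$ *can replace* $(B^*,x^*,y^*)$ if $y'=y^*$, or if $y'$ is lighter than $y^*$ and $y^*$ is not the right end of $B^*$. A right cut or reset can then be repeated from the replacement at no greater charge, by (1). Also, the charge of a *left* move never increases when the right apex becomes lighter. For a left reset this follows from (1), because the right apex lies strictly beyond the left minor child.

We prove the following claim by induction on $\tau$.

> There is a route with allowed right apexes that makes the same left moves as $S_0,\dots,S_\tau$, has at most $1+\delta$ times its charge, and ends at a double cone that can replace $S_\tau$. It starts at $S_0$, except that the right apex may be changed to one of smaller positive index.

Let $S_\tau$ have right index $a$ and right phase $e$.

*Case 1) $a\le0$.* Indices never decrease along a route, so the original route will do.

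*Case 2) $a=e\ge1$.* If $\tau=0$ there is nothing to do. Otherwise the last move is a left move, a right cut or a right reset. Apply the claim to $\tau-1$ and repeat that move. This arrives at $S_\tau$ itself, whose right apex is allowed.

*Case 3) $1\le a<e$.* Take $\hat a$ from Lemma 2.3, and let $S_\sigma$ be the first double cone with right index at least $\hat a$. We first build a route to $S_\sigma$ with its right apex changed to $v_{\hat a}$. If $\sigma=0$, we simply start there.

If $\sigma>0$, the move into $S_\sigma$ is a right cut or reset. Apply the claim to $\sigma-1$, which gives a route whose last right index is less than $\hat a$. Let $e'$ be the right phase of $S_{\sigma-1}$. There are three possibilities.

- If $S_\sigma$ has right index $\hat a$, repeat the move.
- If $e'>\hat a$, weaken to $v_{\hat a}$. If the move was a reset, follow this by a keep.
- Otherwise $e'=\hat a$ and the move was a reset. Make a cut, which changes the apex to $v_{\hat a}$, and then a keep. The right apex of $S_{\sigma-1}$ is not its right end. So by (2), the cut costs no more than the charge of the reset.

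From $S_\sigma$ to $S_\tau$, copy the left moves, omit the right cuts, and use a keep in place of every right keep or reset. The right apex stays $v_{\hat a}$. It is allowed throughout, and it is never heavier than the original apex, so the left moves are charged no more than before. The last double cone can replace $S_\tau$, because $\hat a\le a<e$.

The right keeps added in this case, together with the new right fee if $\sigma=0$, total at most
$$W(\hat a,e)\le(1+\delta)W(a,e).$$
The original route pays $W(a,e)$ through its keeps after $S_\sigma$, together with its right fee if it starts at index $a$. None of that payment was used by the inductive hypothesis or by the other comparisons above. This proves the claim.

The last double cone of a complete route can be replaced only by itself, so the final route is complete. ∎

**Corollary 2.1.** *If $B$ is the top of a spine, then $D(B,x,y)\le\rho F(B,x,y)$ for all its apexes.*

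**Proof.** At the top, all indices are at most zero. So the fees vanish and Theorem 2.2 leaves the apexes unchanged. A factor $(1+\delta)^3$ is lost on each of at most $\ell$ nested spines. ∎

## 3 Implementing the branching algorithm in near-linear time

Let the root bridge have length $N$. The lengths of all minor children add up to $O(N\log N)$. We process the spines from the bottom up. For each spine we find its portals and then, unless its top is the root, tabulate $K$ for its top.

**Few apexes are needed.** For a fixed value of $\pi(c)$, the intervals $[c-\pi(c),c+\pi(c))$ are disjoint. So any one phase uses the portals of only $O(\log n)$ numbers $c$, and has $\tilde O(1)$ allowed apexes of nonnegative index.

Suppose we want $D(B_0,x,y)$, where $B_0$ is the top of a spine. Call an apex of a descendant $B$ *available* if it is one of the following:

- $x$ or $y$;
- an allowed apex of nonnegative index at $B$;
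- an allowed apex of nonnegative index at a bridge where the path from $B_0$ to $B$ leaves a spine.

Each bridge has $\tilde O(1)$ available apexes. All of them are allowed, since those inherited from higher spines have index at most zero.

**Evaluating $D$.** Use memoization on the double cones with available apexes. Each has $\tilde O(1)$ moves to allowed double cones, and the moves form no cycle. The prices of keeps come from tables. The prices of resets are values of $D$ at other double cones with available apexes. So all these values, including $D(B_0,x,y)$, are found in time $\tilde O(\text{length of }B_0)$.

**Tabulating $K$.** Let $L=(m,v)$ be a right minor child. The value $K(L,v)$ takes one evaluation of $D$. For $y\ne v$, Lemma 2.2 shows that $K(L,y)$ is a nondecreasing function of $w(y)$. Its definition, and its monotonicity, extend to any node weight in place of $w(y)$. Binary search in the sorted weights finds the breakpoint for each level. This takes $\tilde O(1)$ evaluations of $D$ for each $L$, and $\tilde O(N)$ time in all.

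**Finding the portals.** As a function of $a<s$, the term $K(L_s,v_a)$ has $\tilde O(1)$ constant pieces. For a fixed $c$, enter the pieces of the relevant terms in a difference array and take prefix sums. This gives all the required values $W(a,c)$ in $\tilde O(\pi(c))$ time. Finally, $\sum_{c\le R}\pi(c)=O(R\log(R+1))$.

**Recovering a triangulation.** Follow a cheapest allowed route. Output a triangle for each cut, and solve the minor child recursively for each keep or reset. After a weakening, output the true apex wherever the pretended one occurs. The resulting cost is at most $D$, and the time is $\tilde O(N)$.

Applying this method to each bridge in Lemma 2.1, with that bridge as the root, gives the following.

**Corollary 3.1.** *For the normalized costs, a one-sided interval $[i,j]$ can be triangulated at cost at most $\rho\,C(i,j)$ in $\tilde O(j-i)$ time.*

## 4 Approximation Algorithm for the Whole Polygon

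The interval $[0,n]$ need not be one-sided. Without symmetry we cannot rotate the polygon to make it so. We first show that only the top few generations of triangles need special treatment.

Let $C_0(i,j)=C(i,j)$ if $[i,j]$ is one-sided, and $C_0(i,j)=\infty$ otherwise. Define
$$C_{d+1}(i,j)=\min\Bigl\{C_d(i,j),\ \min_{i<k<j}\bigl[C_d(i,k)+C_d(k,j)+f(i,k,j)\bigr]\Bigr\}.$$

**Lemma 4.1.** $C_h(0,n)\le(1+1/h)\,C(0,n)$.

**Proof.** Let $T$ triangulate $[i,j]$, with root triangle $(i,k,j)$. We claim that
$$C_1(i,j)\le\mathrm{cost}(T)+f(i,k,j).$$
This is clear if the interval is one-sided. Otherwise let $m$ be its lightest node. Merging $[m,j]$ into $m$, and merging $[i,m]$ into $m$, preserve disjoint sets of triangles of $T$. So $C(i,m)+C(m,j)\le\mathrm{cost}(T)$. Both intervals are one-sided, and $f(i,m,j)\le f(i,k,j)$. The claim follows.

Now take an optimal triangulation of $[0,n]$, with its root at depth one. For some $d\le h$, the triangles at depth $d$ cost at most $C(0,n)/h$ in total. Apply the claim to their subtrees. ∎

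We cannot list all intervals, so we cover them with a small family. A *certificate* is an interval $[I,J]\subseteq[0,n]$ together with a *value* that is at least $C(I,J)$. A family *covers $[i,j]$ at price $\lambda$* if one of its certificates contains $[i,j]$ and has value at most $\lambda$. This need not imply $C(i,j)\le\lambda$, but it does when $[i,j]=[0,n]$.

### 4.1 Covering the one-sided intervals

**Lemma 4.2.** *Let $\rho_0=(1+\delta)^3\rho$. In $\tilde O(n)$ time we can build a family of one-sided certificates that covers every one-sided interval $[i,j]$ at price $\rho_0C(i,j)$.*

**Proof.** Add two auxiliary nodes $-1$ and $n+1$. Give them the minimum weight, and declare them lighter than all original nodes. Run the method of Section 3 on the root bridge $(-1,n+1)$, with its own ends as apexes. This gives $D$ for all double cones with available apexes. Every apex of positive index is a pivot, and so is an original node.

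*The certificates.* Let $x$ be an original node that is an available left apex of $B=(u,v)$. Let $E_s=(z_{s-1},z_s)$ be the chain of $[x,u]$, which is empty if $x=u$. Since $z_{s-1}$ is the nearest lighter node to the left of $z_s$, the bridge $E_s$ is the left child of the bridge with pivot $z_s$. That parent is an ancestor of $B$. Define
$$A(x,u)=\sum_s\begin{cases}K(E_s,x)&\text{if }E_s\text{ is minor,}\\ D(E_s,x,z_s)&\text{if }E_s\text{ is major.}\end{cases}$$

An apex of index $a\ge0$ that is allowed in phase $e$ is allowed in all phases from $a$ to $e$. Hence $x$ is available at each $E_s$, and every term is known. The sum gains one term whenever the path to $B$ enters a right child. So all these sums can be computed from the top down in $\tilde O(n)$ time.

Lemma 2.1 gives $A(x,u)\ge C(x,u)$, where $C(u,u)=0$. If $x$ has positive index on the spine of $B$, then $A(x,u)$ is exactly the left fee. Define $A'(v,y)$ for right apexes in the mirror way.

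For each bridge $B$ and each pair $x,y$ of available original apexes, create the certificate $[x,y]$ with value
$$A(x,u)+D(B,x,y)+A'(v,y).$$
This value is at least $C(x,y)$. The interval is one-sided, since the lighter of $x$ and $y$ is its lightest node.

*The covering property.* Let $[z,j]$ have lightest node $z$; the other case is the mirror image. Now let $E_1,\dots,E_g$ denote the chain of $[z,j]$, and put $F_s=F(E_s,z,z_s)$, so that $C(z,j)=\sum F_s$. Let $P_s$ be the parent of $E_s$. Each $P_{s+1}$ lies in the subtree of the right child of $P_s$.

We will choose a left apex $x\le z$, and try to prove, for increasing $s$, that
$$A(x,z_s)\le\rho_0(F_1+\dots+F_s).\tag{3}$$
If we reach $s=g$, the certificate of $(E_g,x,j)$ covers $[z,j]$ at the required price.

We may instead obtain a certificate $[x,y]$ of value at most $\rho_0(F_1+\dots+F_s)$, where $y\ne z_s$ is a right apex of $E_s$. Such a node $y$ is lighter than $z_s$, so $y>j$. This certificate also covers $[z,j]$, and we say that we *finish early*.

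Consider the spine of $P_1$, on which $z$ has nonnegative index. If the index is zero, take $x=z$ and $k=0$. Otherwise let $P_1,\dots,P_k$ be the parents that lie on this spine. The bridges $E_1,\dots,E_{k-1}$ are minor. By Corollary 2.1, $K(E_s,z)\le(1+\delta)\rho F_s$ whenever $E_s$ is minor.

*Case A) $E_k$ is minor.* Apply the left version of Lemma 2.3 to $z$ and the phase with left end $z_k$. It gives an apex $x$, allowed up to that phase, that satisfies (3) for $s=k$. If $k<g$, the path to $P_{k+1}$ leaves the spine in that same phase.

*Case B) $E_k$ is major.* Apply Theorem 2.2 to $(E_k,z,z_k)$, whose fee is $\sum_{s<k}K(E_s,z)$. We obtain an allowed double cone $(E_k,x,y)$ whose certificate has value at most $\rho_0(F_1+\dots+F_k)$. If $y\ne z_k$ we finish early. Otherwise (3) holds for $s=k$. If $k<g$, the path to $P_{k+1}$ leaves the spine at $P_k$, which has the same left phase as $E_k$.

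In every case, for each $s>k$, the apex $x$ is available at $P_s$ and has index at most zero there. Also $F(E_s,x,z_s)\le F_s$, by (1), because either $x=z$ or $s\ge2$.

It remains to pass from $s-1$ to $s$ in (3). If $E_s$ is minor, then $K(E_s,x)\le\rho_0F_s$, which suffices. If $E_s$ is major, apply Theorem 2.2 to $(E_s,x,z_s)$. Its fee is zero and its left apex is not changed. If its right apex is changed, we finish early. If not, then $D(E_s,x,z_s)\le\rho_0F_s$, and (3) follows. ∎

### 4.2 Joining certificates

Let $i<k<j$. Suppose two certificates $[I_1,J_1]$ and $[I_2,J_2]$ contain $[i,k]$ and $[k,j]$ respectively, and neither contains $[i,j]$. Then $i<I_2\le k\le J_1<j$.

Let $i^*,k^*,j^*$ be the lightest nodes of $[I_1,i]$, $[I_2,J_1]$ and $[j,J_2]$. The intervals $[i^*,k^*]$ and $[k^*,j^*]$ are trims of the two certificates. So $[i^*,j^*]$ is a certificate, with value the sum of the two values and $f(i^*,k^*,j^*)$. We call it their *join*. It contains $[i,j]$, and $f(i^*,k^*,j^*)\le f(i,k,j)$.

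**Lemma 4.3.** *Let $1\le\gamma\le2$. Suppose a family of $\tilde O(n)$ certificates covers each interval with finite $C_d(i,j)$ at price $\gamma C_d(i,j)$. In $\tilde O(n)$ time we can add joins so that each interval with finite $C_{d+1}(i,j)$ is covered at price $(1+\delta)\gamma C_{d+1}(i,j)$. The number of added joins has an $\tilde O(n)$ bound independent of the family.*

**Proof.** For each node $i$ and level $\lambda$, let $\mathrm{right}(i,\lambda)$ be the largest right end among certificates of value at most $\lambda$ whose left end is at most $i$. Define $\mathrm{left}(j,\lambda)$ in the mirror way. One scan per level finds these numbers and the certificates attaining them.

For every node $i$, all levels $\lambda_1,\lambda_2,\lambda_3$, and every power of two $t\le n$, carry out the following steps when they are possible.

1) Put $J=\mathrm{right}(i,\lambda_1)$, and let $k$ be the lightest node of $(J-t,J]$. Require $k>i$.

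2) Put $J'=\mathrm{right}(k,\lambda_2)$, and find the last $j\in(k,J']$ with $f(i,k,j)\le\lambda_3$.

3) Add the join of the two attaining certificates, unless one already contains $[i,j]$.

Step 2 is a binary search, since $[s,J']$ contains a suitable node exactly when its lightest node is suitable. Run the mirror procedure too. The bounds on time and size follow.

For correctness, it is enough to treat an interval with
$$C_{d+1}(i,j)=C_d(i,k)+C_d(k,j)+f(i,k,j).$$
Take $\lambda_1=\langle\gamma C_d(i,k)\rangle$, $\lambda_2=\langle\gamma C_d(k,j)\rangle$ and $\lambda_3=\langle f(i,k,j)\rangle$. Put $J=\mathrm{right}(i,\lambda_1)$ and $I=\mathrm{left}(j,\lambda_2)$, so that $I\le k\le J$. If $J\ge j$ or $I\le i$, the interval is already covered.

Otherwise let $k^*$ be the lightest node of $[I,J]$. Then $[i,k^*]$ and $[k^*,j]$ are covered at prices $\lambda_1$ and $\lambda_2$, and $f(i,k^*,j)\le\lambda_3$. The interval $[I,J]$ is the union of a prefix and a suffix whose sizes are powers of two. So $k^*$ is selected in Step 1 from $i$, or in the mirror step from $j$. The corresponding Step 2 reaches at least the other end of $[i,j]$. Hence $[i,j]$ is covered at price $\lambda_1+\lambda_2+\lambda_3$. ∎

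**Theorem 4.1.** *Let $f$ be any monotonic function with values in $[0,\infty]$, and let $0<\varepsilon\le1$. A triangulation of cost at most $1+\varepsilon$ times the optimum can be found deterministically in $n\cdot\mathrm{poly}(\log n,1/\varepsilon)$ time, where evaluations of $f$ and arithmetic operations take unit time.*

**Proof.** Normalize $f$, apply Lemma 4.2, and then apply Lemma 4.3 $h$ times. The accumulated factor stays below two. By Lemma 4.1, the cheapest certificate for $[0,n]$ has value at most
$$(1+\delta)^{h+3}\rho\,(1+1/h)\,C(0,n).$$

We turn it into a triangulation by a recursion whose input is a certificate and a trim $[i,j]$ of it.

- If the certificate comes from Lemma 4.2, the trim is one-sided. Triangulate it by Corollary 3.1.
- If it is a join with middle $k^*$, and $j\le k^*$ or $i\ge k^*$, then $[i,j]$ is a trim of one of the two earlier certificates. Continue with that one.
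- Otherwise output $(i,k^*,j)$, which costs at most $f(i^*,k^*,j^*)$. Continue with $[i,k^*]$ and $[k^*,j]$, which are trims of the two earlier certificates.

By induction, the output costs at most $\rho$ times the value of the certificate. The recursion has depth at most $h$, and the lengths of its final intervals add up to $n$. So it takes $\tilde O(n)$ time. The approximation ratio is at most
$$(1+1/h)(1+\delta)^{6\ell+h+3}\le e^{\varepsilon/8+\varepsilon/4}=e^{3\varepsilon/8},$$
as the normalization requires. ∎

## 5 The Cubic Time-Bound is Tight for Exact Solutions

We show that a monotonic function can conceal an arbitrary three-dimensional table.

**Lemma 5.1.** *Let $n=3N-1$. There are fixed node weights with the following property. For every table $\eta:\{1,\dots,N\}^3\to[0,H]$, with $H>0$, there is a monotonic $f$ such that:*

- *evaluating $f$ takes constant time and reads at most one entry of $\eta$;*
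- *every optimal triangulation identifies a minimum entry of $\eta$.*

**Proof.** List the nodes as
$$a_1,\dots,a_N,\quad b_1,\dots,b_N,\quad c_N,\dots,c_1,$$
with $w(a_s)=2s-1$, $w(b_k)=2N+k$ and $w(c_t)=2t$. For weights $p,q,r\in\{1,\dots,3N\}$, define
$$\phi(p,q,r)=\begin{cases}
0 & q\le2N,\ \max(p,r)<q,\\
H & q\le2N,\ \max(p,r)\ge q,\\
H\bigl(\lceil p/2\rceil+\lceil r/2\rceil\bigr)+\eta\bigl(\lceil p/2\rceil,\,q-2N,\,\lceil r/2\rceil\bigr) & q>2N,\ \max(p,r)\le2N,\\
(2N+1)H & q>2N,\ \max(p,r)>2N.
\end{cases}$$
This function is nondecreasing in $p$ and $r$. In the third case, any change in the table entry is offset by an increase of at least $H$ in the first term. All values lie in $[0,(2N+1)H]$, so
$$f(p,q,r)=\phi(p,q,r)+(2N+1)Hq$$
is monotonic. Each interior node is a middle exactly once, so the added term has the same total in every triangulation. We may therefore count only $\phi$.

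Merging each of the three groups into one node leaves a single triangle. So every triangulation has exactly one triangle of the form $(a_s,b_k,c_t)$. The triangles then contribute as follows.

- That triangle contributes $H(s+t)+\eta(s,k,t)$.
- Each other $b$-node is the middle of a triangle containing a second $b$-node, and contributes $(2N+1)H$.
- Each of $a_{s+1},\dots,a_N$ is the middle of a triangle within $[a_s,b_k]$. Its right node is heavier, so it contributes $H$. In the mirror way, so does each of $c_N,\dots,c_{t+1}$.
- The remaining triangles triangulate $a_1,\dots,a_s,c_t,\dots,c_1$. Their total is nonnegative. It is zero if the interior nodes are cut off from heaviest to lightest.

The least total among triangulations containing $(a_s,b_k,c_t)$ is therefore
$$2NH+(N-1)(2N+1)H+\eta(s,k,t).$$
So in an optimal triangulation, $(s,k,t)$ minimizes $\eta$. ∎

**Theorem 5.1.** *Any randomized algorithm that, for every monotonic $f$, finds an optimal triangulation with probability at least $1/2$ must make $\Omega(n^3)$ evaluations in the worst case. This holds even if $f$ is strictly increasing in each argument and has polynomially bounded integer values.*

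**Proof.** In Lemma 5.1 take $H=1$, and let $\eta$ be $1$ except for a single $0$ at a uniformly random position. An algorithm that reads $Q$ entries identifies that position with probability at most $(Q+1)/N^3$.

For strictness, use $27N^2f+p+q+r$. The added terms total less than $27N^2$, so every optimum of the new function is an optimum of $f$. For other values of $n$, add one or two more $b$-nodes whose table entries are all $1$, and enlarge the multiplier accordingly. ∎

This matches the textbook algorithm [3]. Since the costs are polynomially bounded integers, the lower bound also applies when $\varepsilon$ is a sufficiently small inverse polynomial in $n$. Thus $1/\varepsilon$ cannot be replaced by $\log(1/\varepsilon)$ in Theorem 4.1.

The difficulty persists when $f$ is given explicitly.

**Corollary 5.1.** *Consider monotonic functions with integer values at most $U$ that can be evaluated in constant time from tables of size $O(n^2)$. Suppose that, for some $c>0$, an optimal triangulation can always be found in $O(n^{3-c}\,\mathrm{polylog}\,U)$ time. Then all-pairs shortest paths with integer weights can be solved within a bound of the same form.*

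**Proof.** Take $\eta(s,k,t)=X_{sk}+Y_{kt}+Z_{st}$ for three $N\times N$ tables. Lemma 5.1 then finds a minimum-weight triangle in an edge-weighted tripartite graph. After a common shift of the edge weights, this decides whether a graph has a triangle of negative weight. Vassilevska Williams and Williams [11] showed that an $O(n^{3-c}\,\mathrm{polylog}\,U)$ algorithm for that problem gives an $O(n^{3-c'}\,\mathrm{polylog}\,U)$ algorithm for all-pairs shortest paths, for some $c'>0$. ∎

Finally, monotonicity cannot be dropped from Theorem 4.1. Give each triangle $(a_s,b_k,c_t)$ the cost $\eta(s,k,t)$ used in Theorem 5.1, and give all other triangles cost zero. Any finite approximation ratio then requires finding the hidden zero, and so takes $\Omega(n^3)$ evaluations.
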